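# Sharp dynamic range thresholds for inference in pairwise comparison models with evenly spread scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals in pairwise comparison models rest on a normal approximation to the maximum likelihood estimator (MLE), with variance equal to the reciprocal of each subject's Fisher information. For the usual finite-outcome models, known results allow the range $M$ of the $n$ scores to grow at most logarithmically. We determine how large $M$ can be when the scores are equidistributed, the comparison graph is Erdős–Rényi with edge probability $p$, and $np/M\gg(\log n)^4$. We consider smooth log-concave models with finitely many outcomes and exponential tails. Over wide ranges, the leading bias of the MLE is a dilation of the scores by $1+\gamma M/(np)$, where $\gamma$ is an explicit model constant. If $\gamma\ne0$, the normal approximation holds for all subjects if and only if $M=o((np)^{1/3})$. This covers the Bradley–Terry, Thurstone–Mosteller, Davidson, Rao–Kupper and cumulative logit models. We also construct a model with $\gamma=0$ whose MLE passes this threshold for evenly spaced scores. Finally, no estimator satisfies the approximation for all equidistributed scores once $M\gtrsim\sqrt n$. A debiased estimator satisfies it whenever $M=o(\sqrt n)$ and $np/M$ grows polynomially.

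## 1 Introduction

Pairwise comparison models convert the outcomes of contests into latent scores. The binary models of Thurstone (1927) and Bradley and Terry (1952) have been extended to ties (Rao and Kupper, 1967; Davidson, 1970) and to graded outcomes (Agresti, 1992). Han, Xu and Chen (2023) placed these models in a common framework. In a large rating pool the strongest subjects are far ahead of the weakest. It therefore matters how inference depends on the *dynamic range* $M$, the largest difference between two scores.

For the Bradley–Terry (BT) model, asymptotic normality of the MLE was proved by Simons and Yao (1999) on complete graphs, by Han et al. (2020) and Gao, Shen and Zhang (2023) on random graphs, and by Han, Luo and Xu (2026) on general graphs under a balancing condition. Han, Tang and Xu (2024), whose paper is our starting point, treated general models. They showed that the asymptotic variance is the reciprocal of a weighted degree. On an Erdős–Rényi graph their condition reads $e^{12M}(\log n)^8=o(np)$ for the BT model, and $M^{12}e^{6M^2}(\log n)^8=o(np)$ for the Thurstone–Mosteller model. Their simulations draw the scores uniformly from an interval of length at most $2\log\log n$. We ask how long that interval can be before their theorem fails.

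Wide ranges have been studied for other purposes. Closest to our setting, Chen, Gao and Zhang (2022) consider roughly evenly spaced BT scores, identify $np/M$ as the effective sample size, and find the minimax rate for recovering the ranks. Bong and Rinaldo (2022) study existence and estimation error without a bounded range. The entrywise bounds of Chen (2023) and Yang and Ma (2026) depend exponentially on, respectively, the largest score gap across an edge and $M$. None of these works gives a limiting distribution.

We prove three results for equidistributed scores on Erdős–Rényi graphs with $np/M\gg(\log n)^4$, in the regular finite-outcome models of Definition 1.

- **A cube-root threshold for the MLE.** Small biases between neighbouring subjects add up along the score axis. We compute their sum in terms of a constant $\gamma$. When $\gamma\neq0$, the conclusion of Han, Tang and Xu (2024) holds exactly for $M=o((np)^{1/3})$. At the threshold the limit is a shifted normal law. Above it, the average coverage of the usual intervals tends to zero.
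- **Dependence on the model.** We show that $\gamma>0$ in all five finite-outcome examples of that paper. We also construct models in its framework with $\gamma<0$ and with $\gamma=0$. In the latter, with evenly spaced scores, the approximation holds up to $\sqrt{np}$, apart from a logarithmic factor.
- **A square-root threshold for all estimators.** No estimator achieves the reciprocal-degree normal limit for all such scores when $M\gtrsim\sqrt n$. We construct one that does when $M=o(\sqrt n)$, provided $np/M\ge n^\alpha$ for some $\alpha>0$.

| Results | Models | Scores | Dynamic range |
|---|---|---|---|
| Simons and Yao (1999); Han et al. (2020) | BT | arbitrary | at most logarithmic |
| Gao et al. (2023); Han, Luo and Xu (2026) | BT | arbitrary | bounded |
| Han, Tang and Xu (2024), finite-outcome examples | five models | arbitrary | at most logarithmic |
| Theorem 2 (MLE) | regular, $\gamma\ne0$ | equidistributed | $o((np)^{1/3})$, sharp |
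| Theorem 3 (best estimator, $p\ge n^{-1/2+\alpha}$) | regular | equidistributed | $o(\sqrt n)$, sharp |

*Table 1: Dynamic ranges allowed by asymptotic normality results.*

Our bias term is a version of the formula of Cox and Snell (1968). Related biases are known in two-way fixed-effect models (Fernández-Val and Weidner, 2016), in high-dimensional logistic regression (Sur and Candès, 2019), and in the BT model with bounded scores (Wang, Shah and Ravi, 2020). The difficulty here is that the normalized Fisher information has a spectral gap of order only $M^{-2}$. We replace spectral expansions by estimates whose constants do not depend on $M$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 works out examples. Section 5 proves the main expansion, and Section 6 lists open questions. The remaining proofs are in the appendices.

## 2 General pairwise comparison models

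There are $n$ subjects with scores $u^*\in\mathbb R^n$, normalized by $\mathbf 1^\top u^*=0$. Write $y_{ij}=u_i^*-u_j^*$ and $M=\max_{i,j}y_{ij}$. Each pair is compared once with probability $p=p_n\in(0,1]$. The indicator of a comparison is $A_{ij}=A_{ji}$, with $A_{ii}=0$. The outcome $X_{ij}=-X_{ji}$ has mass function $f(\cdot\,;y_{ij})$ on a finite set $\mathbb A=-\mathbb A\subset\mathbb R$. The variables $A_{ij},X_{ij}$, $i<j$, are independent.

Primes denote derivatives in $y$. Put $g=f'/f$ and $x_+=\max\mathbb A$.

**Definition 1 (Regular models).** A model is *regular* if $f$ is positive and infinitely differentiable in $y$, and:

1. $f(x;y)=f(-x;-y)$;
2. $g'<0$, and $g',g'',g'''$ are bounded;
3. there is $c_0>0$ such that $\big|\partial_y^q\{f(x;y)-\mathbb I(x=x_+)\}\big|\le C_qe^{-c_0y}$ for all $q\ge0$, $x\in\mathbb A$ and $y\ge0$.

The last condition says that a much stronger subject almost always obtains the best outcome.

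Assume $M\ge2$ and set
$$\nu=n/M,\qquad d=\nu p=np/M .$$
Thus $d$ is the order of the number of games that a subject plays against opponents of similar strength. Divide $[\min u^*,\max u^*]$ into $m=\lceil M\rceil$ equal intervals. Let $B_1,\dots,B_m$ be the corresponding blocks of subjects, in increasing order.

**Definition 2 (Spread scores).** The vector $u^*$ is *$K$-spread* if $\nu/K\le|B_k|\le K\nu$ for all $k$. Its *discrepancy* is
$$\eta=\sup_{\mathcal I}\big|\nu^{-1}\#\{i:u_i^*\in\mathcal I\}-|\mathcal I|\big|,$$
where $\mathcal I$ ranges over subintervals of $[\min u^*,\max u^*]$ of length at most one. A sequence of score vectors is *equidistributed* if $\eta\to0$.

Equidistributed scores are eventually $2$-spread, and $\eta\ge1/\nu$ always. Evenly spaced scores have $\eta=O(1/\nu)$. When $\nu\gg\log n$, independent uniform scores have $\eta=O_p(\sqrt{\log n/\nu})$, so our results apply to them conditionally, after centering.

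The MLE $\widehat u$ maximizes $\sum_{i<j}A_{ij}\log f(X_{ij};u_i-u_j)$ subject to $\mathbf 1^\top u=0$.

## 3 Main results

**Assumption 1.** The model $f$ is fixed and regular, $u^*$ is $K$-spread for a fixed $K$, and $d/(\log n)^4\to\infty$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $f$ and $K$ but not on $n,p,M$. The subject $i$ may depend on $n$ throughout.

With $X\sim f(\cdot\,;y)$ and $g=g(X;y)$, define
$$I(y)=\mathbb E g^2=-\mathbb Eg',\qquad \kappa(y)=\mathbb E\big[gg'+\tfrac12g''\big].$$
The function $I$ is positive and even, and $\kappa$ is odd. Both decay exponentially, as do their first derivatives. Put
$$J=\int_{\mathbb R} I(y)\,dy,\qquad \gamma=\frac{2\int_{\mathbb R} y\,\kappa(y)\,dy}{J\int_{\mathbb R} y^2I(y)\,dy}. \tag{3.1}$$
Let $L$ be the graph Laplacian with weights $pI(y_{ij})$, and let $D_i=L_{ii}\asymp d$. Define
$$s_i=\sum_jA_{ij}g(X_{ij};y_{ij}),\quad z_i=\frac{s_i}{D_i},\quad \beta_i=p\sum_j\kappa(y_{ij})\Big(\frac1{D_i}+\frac1{D_j}\Big),\quad b=L^\dagger\beta .$$

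**Theorem 1 (Second-order expansion).** *Under Assumption 1, the MLE exists and is unique with probability tending to one, and*
$$\widehat u_i-u_i^*=z_i+b_i+O_p\Big(\frac{(\log n)^2}{d}+M\Big(\frac{\log n}{d}\Big)^{3/2}+\frac{M}{\sqrt{nd}}\Big). \tag{3.2}$$
*The deterministic vector $b$ satisfies*
$$\|b\|_\infty\lesssim\frac Md,\qquad \Big\|b-\frac\gamma d\,u^*\Big\|_\infty\lesssim\frac{\eta M+\sqrt M}{d}. \tag{3.3}$$

The noise $z_i$ has order $d^{-1/2}$. A bias of order $M/d$ reaches this level when $M^3\asymp np$. To state the consequence, recall the variance formula of Han, Tang and Xu (2024) and the associated statistic:
$$\rho_i(u)=\Big\{\sum_jA_{ij}I(u_i-u_j)\Big\}^{-1},\qquad Z_i=\rho_i(u^*)^{-1/2}(\widehat u_i-u_i^*).$$

**Theorem 2 (Cube-root threshold).** *Let Assumption 1 hold.*

1. *If $M^3/(np)\to0$, then $Z_i\Rightarrow\mathcal N(0,1)$. The statistics of any fixed number of distinct subjects are asymptotically independent.*
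2. *If the scores are equidistributed, $M^3/(np)\to\lambda\in(0,\infty)$ and $u_i^*/M\to t\in(-\frac12,\frac12)$, then $Z_i\Rightarrow\mathcal N(\gamma t\sqrt{J\lambda},1)$.*
3. *If the scores are equidistributed, $\gamma\ne0$, $M^3/(np)\to\infty$ and $\liminf|u_i^*|/M>0$, then $|Z_i|\to\infty$ in probability.*

*All three statements remain true with $\rho_i(\widehat u)$ in place of $\rho_i(u^*)$.*

Suppose the scores are equidistributed and $\gamma\neq0$. Passing to subsequences shows that $Z_i\Rightarrow\mathcal N(0,1)$ for every choice of subjects if and only if $M=o((np)^{1/3})$. Moreover, only an $O(t)+o(1)$ fraction of the subjects have $|u_i^*|\le tM$. Hence, when $M^3/(np)\to\infty$, the expected fraction of the intervals $\widehat u_i\pm1.96\,\rho_i(\widehat u)^{1/2}$ that cover their targets tends to zero.

**Remark 1.** For $M\lesssim(np)^{1/3}$, the sparsity condition in Assumption 1 follows from $np\gg(\log n)^6$. Some spreading assumption is needed to pass the logarithmic range. A lone subject at distance $M$ above all others obtains the best outcome in every game with probability $1-O(npe^{-c_0M})$, and the MLE then does not exist.

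The cube-root threshold comes from the bias of the MLE. The next threshold applies to every estimator.

**Theorem 3 (Square-root threshold).** *Let $f$ be regular. For a possibly randomized estimator $\widetilde u$, consider the property*
$$\rho_i(u^*)^{-1/2}(\widetilde u_i-u_i^*)\Rightarrow\mathcal N(0,1). \tag{3.4}$$

1. *Suppose $M\gtrsim\sqrt n$ and $d/(\log n)^4\to\infty$. There are two equidistributed sequences of scores with range $M+o(1)$, and a sequence of subjects $i$, such that no estimator satisfies (3.4) under both.*
2. *For every $\alpha>0$ there is an estimator, depending only on $f$ and $\alpha$, that satisfies (3.4) for every sequence of subjects whenever $u^*$ is $K$-spread for a fixed $K$, $d\ge n^\alpha$ and $M=o(\sqrt n)$.*

Thus, for all $p\ge n^{-1/2+\alpha}$, the best possible threshold is $\sqrt n$, regardless of $p$. The estimator uses one likelihood maximization and a bounded number of Laplacian solves.

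## 4 Examples

Differentiating $I=-\mathbb Eg'$ once and $\sum_xf=1$ three times gives
$$\kappa=\tfrac12\{\mathbb E[gg']-I'\}=-\tfrac12\sum_x\frac{f'f''}{f}. \tag{4.1}$$
Integration by parts then shows that
$$\mathbb E[gg']\equiv0\quad\Longrightarrow\quad\gamma=\Big(\int y^2I(y)\,dy\Big)^{-1}>0. \tag{4.2}$$
Let $\sigma(y)=e^y/(1+e^y)$. In Examples 1, 2 and 4, each $f(x;\cdot)$ is a ratio of polynomials in $e^{y/2}$ with nonnegative coefficients, and $f(x_+;y)\to1$ as $y\to\infty$. This gives the derivative bounds in Definition 1.

**Example 1 (BT and Davidson models).** Here $f(\pm1;y)\propto e^{\pm y/2}$, and the Davidson model adds a tie with constant weight $\theta>0$. In both cases $g'=-I<0$ does not depend on the outcome, so (4.2) applies. For the BT model, $I=\sigma'$, $J=1$ and $\gamma=3/\pi^2$. The critical limit in Theorem 2 is then $\mathcal N(3t\sqrt\lambda/\pi^2,1)$.

**Example 2 (Rao–Kupper and cumulative logit models).** Take symmetric cut points $\tau_1<\dots<\tau_q$. Put $\sigma_k=\sigma(y-\tau_k)$, $\sigma_0=1$ and $\sigma_{q+1}=0$. The $k$th outcome has probability $f_k=\sigma_{k-1}-\sigma_k$, which is a constant multiple of $\sigma_{k-1}(1-\sigma_k)$. Hence $g_k'=-(\sigma_{k-1}'+\sigma_k')<0$, and
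$$\mathbb E[gg']=\sum_kf_k'g_k'=\sum_k\{(\sigma_k')^2-(\sigma_{k-1}')^2\}=0 .$$
So (4.2) applies, although the Hessian is random. The Rao–Kupper model has $q=2$, and the four-outcome model has $q=3$.

**Example 3 (Thurstone–Mosteller model).** Here $f(\pm1;y)=\Phi(\pm y)$, and it is classical that $(\log\Phi)''<0$. The derivatives of orders two to four of $\log\Phi(y)+y^2/2$ are cumulants of $\mathcal N(y,1)$ conditioned to be positive. They are bounded because these laws are uniformly strongly log-concave. The model is therefore regular. Since $f''=-yf'$, (4.1) gives $\kappa=yI/2$ and $\gamma=1/J>0$.

**Example 4 (A model with $\gamma=0$).** For $\tau\ge0$, let
$$f(\pm1;y)=\sigma(\pm y-\tau)^2,\qquad f(0;y)=1-f(1;y)-f(-1;y).$$
Put $t=e^{-2\tau}$, $w=2e^{-\tau}\cosh y$, $P=(1+4t-t^2)/2$ and $Q=1+t$. Then $f(0;y)=2(w+P)/(w+Q)^2$, and $-g'(0;y)(w+P)^2(w+Q)^2$ equals
$$(2Q-P)w^3+(2PQ+4t)w^2+(2P-Q)(PQ+8t)w+4t(2P^2-Q^2).$$
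This is positive because $P\le Q\le2P$ and $w^2\ge4t$. The model is thus regular, and it is also valid in the sense of Han, Tang and Xu (2024).

At $\tau=0$, $g'$ does not depend on the outcome, so $\gamma>0$. Uniformly in $\tau$ and $y\ge0$, we have $|g|\le3$ and $|f''|\lesssim e^{-|y-\tau|}$. With $G=\sigma^2$, dominated convergence in (4.1) and integration by parts give
$$\lim_{\tau\to\infty}\frac1\tau\int_0^\infty y\kappa(y)\,dy=-\frac12\int_{\mathbb R}\frac{G'G''}{G(1-G)}=\int_0^1\frac{2s-1}{(1+\sqrt s)^2}\,ds<0 .$$
Hence $\gamma<0$ for large $\tau$, and by continuity $\gamma=0$ at some $\tau_0>0$.

Take $\tau=\tau_0$ and evenly spaced scores satisfying Assumption 1. If $M^2(\log n)^{3/2}=o(np)$, Theorem 1 gives $\widehat u_i-u_i^*=z_i+o_p(d^{-1/2})$. Then $Z_i\Rightarrow\mathcal N(0,1)$, as in the proof of Theorem 2. The hypothesis $\gamma\ne0$ therefore cannot be dropped.

## 5 Proof of Theorem 1

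We solve the likelihood equations near $u^*+z$ and then identify the block averages of the correction. The leading term $z$ is the analogue of the one in Gao, Shen and Zhang (2023). Han, Luo and Xu (2026) also perturb around a one-step approximation.

### 5.1 Two lemmas

Write $\ell_{ij}=1+|y_{ij}|$ and $\nabla_{ij}v=v_i-v_j$, and let $\bar v_k$ be the mean of $v$ on $B_k$. For $1\le k<m$, let $U_k=B_k\cup B_{k+1}$. Let $\mathcal C_k$ be the set of pairs $(i,j)$ with $i\in\bigcup_{l>k}B_l$ and $j\in\bigcup_{l\le k}B_l$. Define
$$[v]=\max_{i,j}\frac{|\nabla_{ij}v|}{\ell_{ij}},\qquad N_k(v)^2=\frac1\nu\min_{t}\sum_{i\in U_k}(v_i-t)^2,\qquad N(v)^2=\sum_kN_k(v)^2 .$$
For $w\perp\mathbf 1$, let $F_k(w)=\sum_{l>k}\sum_{i\in B_l}w_i$ and define
$$W_k(w)^2=\frac1\nu\sum_{i\in U_k}w_i^2+\frac{F_k(w)^2}{\nu^2},\quad W(w)^2=\sum_kW_k(w)^2,\quad |w|_*=\|w\|_\infty+\max_k\frac{|F_k(w)|}\nu .$$
Then $W_k(w)\lesssim|w|_*$. If $w_i=\sum_jw_{ij}$ with $w_{ij}=-w_{ji}$, then $F_k(w)=\sum_{\mathcal C_k}w_{ij}$.

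Put $\Delta_k=\bar v_{k+1}-\bar v_k$, and $\tilde v_i=v_i-\bar v_k$ for $i\in B_k$. Then $N_k(v)^2\asymp\Delta_k^2+\nu^{-1}\sum_{U_k}\tilde v_i^2$. Summation by parts gives $w^\top v=w^\top\tilde v+\sum_kF_k(w)\Delta_k$. Consequently,
$$|w^\top v|\lesssim\nu\sum_kW_k(w)N_k(v),\qquad \|v\|_\infty\lesssim[v]+\sqrt M\,N(v)\ \text{ if }v\perp\mathbf 1 . \tag{5.1}$$

Call symmetric weights $a_{ij}\ge0$ *admissible* if, for all $i$, $k$ and $v$,
$$\sum_ja_{ij}\ell_{ij}^3\lesssim d,\qquad\sum_{\mathcal C_k}a_{ij}\ell_{ij}^3\lesssim\nu d, \tag{W1}$$
$$\sum_{i,j\in U_k}a_{ij}(\nabla_{ij}v)^2\gtrsim\nu d\,N_k(v)^2. \tag{W2}$$
Let $L_a$ denote their Laplacian. The weights $pI(y_{ij})$ of $L$ are admissible.

**Lemma 1.** *Let $a$ be admissible and $L_av=w$. Then:*

- *(a) $\sum_{i,j}a_{ij}\ell_{ij}^2(\nabla_{ij}v)^2\asymp v^\top L_av\asymp\nu d\,N(v)^2$.*
- *(b) $N(v)\lesssim W(w)/d$ and $\max_kN_k(v)\lesssim|w|_*/d$.*
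- *(c) $[v]\lesssim|w|_*(\log n)/d$. The logarithm can be omitted if $a_{ij}\lesssim pe^{-c\ell_{ij}}$.*

Next put $\phi_{ij}(t)=A_{ij}g(X_{ij};y_{ij}+t)$, so that $\phi_{ji}(-t)=-\phi_{ij}(t)$. An omitted argument means $t=0$. The gradient of the log-likelihood at $u^*+v$ is $S(v)$, where $S_i(v)=\sum_j\phi_{ij}(\nabla_{ij}v)$. Define
$$V_{ij}=\frac{|\phi_{ij}|}{\ell_{ij}}+\max_{1\le q\le3}\ \sup_{|t|\le\ell_{ij}/2}|\phi_{ij}^{(q)}(t)|,\qquad\epsilon=\sqrt{\frac{\log n}d}.$$
We write "w.h.p." for probability $1-O(n^{-C})$ with $C$ as large as desired.

**Lemma 2.** *Let $Y_{ij}$ be a fixed function of $(A_{ij},X_{ij})$ for each ordered pair.*

- *(a) $V_{ij}\lesssim1$ and $\mathbb EV_{ij}\lesssim pe^{-c\ell_{ij}}$. W.h.p., $A$ satisfies (W2) and $V$ is admissible.*
- *(b) If $|Y_{ij}|\lesssim\ell_{ij}V_{ij}$, then w.h.p., for all $i$ and $k$,*
$$\Big|\sum_j(Y_{ij}-\mathbb EY_{ij})\Big|\lesssim\sqrt{d\log n},\qquad\Big|\sum_{\mathcal C_k}(Y_{ij}-\mathbb EY_{ij})\Big|\lesssim\sqrt{\nu d\log n}.$$
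 *In particular, $\|z\|_\infty\lesssim\epsilon$ w.h.p.*
- *(c) If $|Y_{ij}|\lesssim\ell_{ij}^{3/2}V_{ij}$, then w.h.p. $|\sum_jY_{ij}z_j|\lesssim\sqrt{\log n}$ for all $i$.*

Both lemmas are proved in Appendix A. The bounds on random quantities below hold w.h.p.

### 5.2 Existence of the MLE

Taylor's theorem gives $\phi_{ij}(\nabla_{ij}z)=\phi_{ij}+\phi_{ij}'\nabla_{ij}z+O(V_{ij}\epsilon^2)$. Since $s_i=D_iz_i$ and $\mathbb E\sum_j\phi_{ij}'=-D_i$, Lemma 2 yields
$$S_i(z)=\Big(D_i+\sum_j\phi_{ij}'\Big)z_i-\sum_j\phi_{ij}'z_j+O(d\epsilon^2)=O(\log n).$$

Now sum the same expansion over $\mathcal C_k$. The constant terms contribute $O(\sqrt{\nu d\log n})$, and the remainders contribute $O(\nu\log n)$. For the linear terms, let $t_i$ be the distance from $u_i^*$ to the boundary between $B_k$ and $B_{k+1}$. Any $j$ on the opposite side of this boundary has $\ell_{ij}\ge1+t_i$. Lemma 2(c) therefore bounds the sum of $\phi_{ij}'z_j$ over such $j$ by $C(1+t_i)^{-3/2}\sqrt{\log n}$. Summing over $i$ on both sides gives $O(\nu\sqrt{\log n})$. As $d\le\nu$, we conclude that $|S(z)|_*\lesssim\log n$.

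For $r$ in the compact convex set $\{r\perp\mathbf 1:[r]\le1/4\}$, let
$$a_{ij}(r)=-\int_0^1\phi_{ij}'(\nabla_{ij}z+t\nabla_{ij}r)\,dt,\qquad\text{so that}\qquad S(z+r)=S(z)-L_{a(r)}r .$$
We have $0\le a_{ij}(r)\le V_{ij}$, and $a_{ij}(r)\gtrsim A_{ij}$ within each $U_k$. These weights are thus admissible, uniformly in $r$. By Lemma 1(c), the continuous map $r\mapsto L_{a(r)}^\dagger S(z)$ sends the set into itself. Brouwer's theorem gives a fixed point $r$, for which
$$S(z+r)=0,\qquad[r]\lesssim\frac{(\log n)^2}d,\qquad\max_kN_k(r)\lesssim\epsilon^2. \tag{5.2}$$
The graph is connected by (W2), so the log-likelihood is strictly concave on $\mathbf 1^\perp$. Hence the MLE exists uniquely. With $\bar z$ the overall mean of $z$,
$$\widehat u=u^*+z-\bar z\mathbf 1+r,\qquad[\widehat u-u^*]\lesssim\epsilon. \tag{5.3}$$

### 5.3 Proof of the expansion (3.2)

Let $i\in B_k$, and put $\mu=\mathbf 1_{B_k}/|B_k|-\mathbf 1/n$ and $\psi=L^\dagger\mu$. We have $|\mu|_*\lesssim1/\nu$ and $|\beta|_*\lesssim1$, so Lemma 1(c) gives
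$$[\psi]\lesssim\frac1{\nu d},\qquad[b]\lesssim\frac1d . \tag{5.4}$$
This proves the first bound in (3.3). Together with (5.2), it also gives $r_i-b_i=\mu^\top(r-b)+O((\log n)^2/d)$. It remains to evaluate $\mu^\top r$.

On each pair,
$$\phi(\nabla z+\nabla r)=\phi+\phi'\,(\nabla z+\nabla r)+\tfrac12\phi''(\nabla z)^2+O\big(V\{\epsilon^3+\epsilon|\nabla r|+(\nabla r)^2\}\big).$$
Multiply by $\nabla\psi$ and sum over unordered pairs. The left side sums to $\psi^\top S(z+r)=0$. By (W1), Lemma 1(a) and (5.2), we have $\sum\ell V\lesssim nd$ and $\sum\ell^2V(\nabla r)^2\lesssim nd\epsilon^4$. By Cauchy–Schwarz, the remainders therefore sum to $O([\psi]nd\epsilon^3)=O(M\epsilon^3)$. Setting
$$\zeta_j=\sum_h(\phi_{jh}'-\mathbb E\phi_{jh}')\nabla_{jh}\psi,\qquad\chi_{jh}=\chi_{hj}=\phi_{jh}''\nabla_{jh}\psi,$$
and using $L\psi=\mu$, we obtain
$$\mu^\top r=\psi^\top s-\mu^\top z+\zeta^\top r+\zeta^\top z+\frac12\sum_jz_j^2\sum_h\chi_{jh}-\frac12\sum_jz_j\sum_h\chi_{jh}z_h+O(M\epsilon^3).$$

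Three simplifications each cost $O(M\epsilon^3)$.

- Lemma 2(b) gives $|\zeta|_*\lesssim\epsilon/\nu$. By (5.1) and (5.2), $\zeta^\top r$ can be dropped.
- Lemma 2(c) gives $|\sum_h\chi_{jh}z_h|\lesssim\sqrt{\log n}/(\nu d)$. The last sum can be dropped.
- Lemma 2(b) shows that $\sum_h\chi_{jh}$ is within $O(\epsilon/\nu)$ of its mean $\bar\chi_j=O(1/\nu)$. It can be replaced by that mean.

Thus
$$\mu^\top r=\psi^\top s-\mu^\top z+\sum_jQ_j+O(M\epsilon^3),\qquad Q_j=\zeta_jz_j+\tfrac12\bar\chi_jz_j^2. \tag{5.5}$$
Independence across pairs and $\mathbb Ez_j^2=1/D_j$ give
$$\sum_j\mathbb EQ_j=\sum_j\frac p{D_j}\sum_h\kappa(y_{jh})\nabla_{jh}\psi=\psi^\top\beta=\mu^\top b .$$

If each $T_j$ depends only on the pairs containing $j$, then $\operatorname{Var}\sum_jT_j\le2\sum_j\operatorname{Var}T_j$. This follows from the orthogonal Hoeffding decomposition, because each nonempty set of pairs can index a component of at most two of the $T_j$. Fourth moments of independent sums give $\mathbb Ez_j^4\lesssim d^{-2}$ and $\mathbb E\zeta_j^4\lesssim d^2(\nu d)^{-4}$. Hence $\mathbb EQ_j^2\lesssim(\nu d)^{-2}$, and
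$$\operatorname{Var}\sum_jQ_j\lesssim\frac{M^2}{nd^2},\qquad\operatorname{Var}(\mu^\top z)+\operatorname{Var}\bar z\lesssim\frac M{nd},\qquad\operatorname{Var}(\psi^\top s)=\psi^\top L\psi\lesssim\frac{M^2}{nd}.$$
Since $s$ and $z$ have mean zero, (3.2) follows from (5.3), (5.5) and Chebyshev's inequality.

### 5.4 Evaluation of the bias

For $t$ in the score range, let $\vartheta(t)=\eta+e^{-ch(t)}$, where $h(t)$ is the distance from $t$ to the nearer endpoint. The constant $c$ may decrease from line to line. Suppose $|G|+|G'|\lesssim e^{-c|y|}$. Integration by parts on unit intervals gives
$$\frac1\nu\sum_jG(t-u_j^*)=\int_{\mathbb R}G+O(\vartheta(t)). \tag{5.6}$$
If $t$ is the boundary between $B_k$ and $B_{k+1}$, the same argument in each of the two variables gives
$$\frac1{\nu^2}\sum_{\mathcal C_k}G(y_{ij})=\int_0^\infty\!\!\int_0^\infty G(y+y')\,dy\,dy'+O(\vartheta(t))=\int_0^\infty yG(y)\,dy+O(\vartheta(t)). \tag{5.7}$$
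By (5.6) and $\eta\ge1/\nu$, we have $D_i=d\{J+O(\vartheta(u_i^*))\}$.

Let $v=b-\gamma u^*/d$ and $G(y)=2\kappa(y)/J-\gamma yI(y)$. Then $(Lv)_i=\sum_jw_{ij}$, where the antisymmetric terms satisfy
$$w_{ij}=\nu^{-1}\big\{G(y_{ij})+O\big(e^{-c\ell_{ij}}\{\vartheta(u_i^*)+\vartheta(u_j^*)\}\big)\big\}.$$
The integral in (5.6) vanishes because $G$ is odd. The integral in (5.7) vanishes by the definition of $\gamma$. Hence $W_k(Lv)\lesssim\eta+e^{-c\min(k,m-k)}$, and $W(Lv)\lesssim\eta\sqrt M+1$. Since $[v]\lesssim1/d$, Lemma 1(b) and (5.1) give the second bound in (3.3). ∎

## 6 Discussion

For equidistributed scores, reciprocal-degree inference can fail for two reasons. The accumulated bias of the MLE matters from $M\asymp(np)^{1/3}$ when $\gamma\neq0$. Uncertainty about the overall scale of the scores matters from $M\asymp\sqrt n$, whatever the estimator.

Our setting is narrower than that of Han, Tang and Xu (2024), since it excludes imbalanced graphs, continuous outcomes and scores with large gaps. Within it, we do not know whether Theorem 3(2) extends to polylogarithmic $d$. We have also not determined the exact threshold of the MLE when $\gamma=0$.

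## Appendix A: Proofs of Lemmas 1–2

### A.1 Proof of Lemma 1

Part (b) adapts the weighted-energy method of Combes and Thomas (1973) to the increments of $v$. Part (c) uses the heat-kernel argument of Nash (1958).

**(a)** For $i\in B_k$ and $j\in B_l$ with $k\le l$, we have $\ell_{ij}\asymp1+l-k$. Set
$$T_{ij}=|\tilde v_i|+|\tilde v_j|+\sum_{k\le h<l}|\Delta_h|\ \ge\ |\nabla_{ij}v|.$$
Let $\omega_1,\dots,\omega_m>0$ have consecutive ratios in $[1/4,4]$, and put $\omega_{ij}=\min_{k\le h\le l}\omega_h$. Extend $T_{ij}$ and $\omega_{ij}$ symmetrically. Since $T_{ij}^2\lesssim\tilde v_i^2+\tilde v_j^2+\ell_{ij}\sum_{k\le h<l}\Delta_h^2$, conditions (W1) and (W2) give, respectively,
$$\sum_{i,j}a_{ij}\ell_{ij}^2\omega_{ij}T_{ij}^2\ \lesssim\ \nu d\sum_k\omega_kN_k(v)^2\ \lesssim\ \sum_{i,j}a_{ij}\omega_{ij}(\nabla_{ij}v)^2. \tag{A.1}$$
Taking $\omega\equiv1$ proves (a).

**(b)** By (a) and (5.1), $\nu dN(v)^2\lesssim w^\top v\lesssim\nu W(w)N(v)$. This is the first bound.

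For the second, fix $k_0$ and take $\omega_k=(1+\theta|k-k_0|)^{-2}$ with $0<\theta\le1$. Define
$$\xi_i=\omega_k\tilde v_i+\sum_{h<k}\omega_h\Delta_h\qquad(i\in B_k).$$
For $h$ between the blocks of $i$ and $j$, inclusive, we have $0\le\omega_h-\omega_{ij}\lesssim\theta\ell_{ij}^2\omega_{ij}$. Therefore
$$|\nabla_{ij}\xi-\omega_{ij}\nabla_{ij}v|\lesssim\theta\ell_{ij}^2\omega_{ij}T_{ij}.$$
By (A.1), for a sufficiently small constant $\theta$,
$$w^\top\xi=\sum_{i<j}a_{ij}\nabla_{ij}v\,\nabla_{ij}\xi\gtrsim\nu d\sum_k\omega_kN_k(v)^2 .$$
On the other hand, $N_k(\xi)\lesssim\omega_kN_k(v)$, so (5.1) gives $w^\top\xi\lesssim\nu|w|_*\sum_k\omega_kN_k(v)$. Since $\sum_k\omega_k\lesssim1$, Cauchy–Schwarz yields
$$N_{k_0}(v)^2\le\sum_k\omega_kN_k(v)^2\lesssim|w|_*^2/d^2 .$$

**(c)** Put $N_*=\max_kN_k(v)$. Because $|\bar v_l-\bar v_k|\lesssim|l-k|N_*$, it suffices to bound $|v_i-\bar v_k|$ for $i\in B_k$.

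First suppose $a_{ij}\lesssim pe^{-c\ell_{ij}}$. Then
$$(v_i-\bar v_k)\sum_ja_{ij}=w_i+\sum_ja_{ij}(v_j-\bar v_k)=w_i+O(dN_*).$$
Applying (W2) to the basis vector $e_i$ shows that $\sum_ja_{ij}\gtrsim d$. Together with (b), this proves the bound without the logarithm.

In general, let $P_t=\exp(-tL_a/d)$. This is a symmetric Markov semigroup, so $\|v-P_tv\|_\infty\le t\|w\|_\infty/d$. Every probability vector $\pi$ satisfies
$$\|\pi\|_2^2\lesssim\nu N(\pi)^2+1/\nu\lesssim\pi^\top L_a\pi/d+1/\nu .$$
Hence $\frac{d}{dt}\|P_te_i\|_2^2\le-c\|P_te_i\|_2^2+C/\nu$. At $t=C'\log n$, Cauchy–Schwarz therefore shows that every entry of $P_t=P_{t/2}^2$ is $O(1/\nu)$.

Let $\pi=P_te_i$. By (W1), the score of the associated Markov chain has bounded drift and variance rates. Thus $\sum_l(1+|l-k|)^2\pi(B_l)\lesssim t^2$. Applying Cauchy–Schwarz within blocks and then across blocks gives
$$|(P_tv)_i-\bar v_k|\le\sum_j\pi_j|\tilde v_j|+\sum_l\pi(B_l)|\bar v_l-\bar v_k|\lesssim N_*\sum_l\big\{\pi(B_l)^{1/2}+|l-k|\pi(B_l)\big\}\lesssim tN_* .$$
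With (b), this proves (c). ∎

### A.2 Proof of Lemma 2

Boundedness of $g'$ gives $|g(x;y)|\lesssim1+|y|$, so $V_{ij}\lesssim1$. Suppose $y_{ij}\ge1$. By Definition 1, the outcome $x_+$ gives $V_{ij}\lesssim e^{-c_0y_{ij}/2}$, and the other outcomes have probability $O(e^{-c_0y_{ij}})$. By symmetry, $\mathbb EV_{ij}\lesssim pe^{-c\ell_{ij}}$ for all pairs.

Let $Y_e$ be functions of the data on distinct unordered pairs $e$, with $|Y_e|\lesssim\ell_e^qV_e$ and $q\le3$. The pairs with $\ell_e>C\log n$ contribute an arbitrarily large negative power of $n$ to $\sum_e\mathbb E|Y_e|$ when $C$ is large. Apply Markov's inequality to these pairs and Bernstein's inequality to the rest. W.h.p.,
$$\Big|\sum_e(Y_e-\mathbb EY_e)\Big|\lesssim\Big(\log n\sum_e\mathbb EY_e^2\Big)^{1/2}+(\log n)^{q+1}. \tag{A.2}$$
The sums of $\mathbb E|Y_e|$ and $\mathbb EY_e^2$ are $O(d)$ over the pairs containing one subject, and $O(\nu d)$ over $\mathcal C_k$. Since $d\gg(\log n)^4$, the case $q=3$ gives (W1) for $V$. The case $q=1$ gives (b).

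By the matrix Chernoff inequality (Tropp, 2012), the Laplacian of an Erdős–Rényi graph on $h$ vertices has second eigenvalue at least $hp/2$, except with probability $he^{-hp/16}$. Applying this to each $U_k$ gives (W2) for $A$. It also gives (W2) for $V$, since $V_{ij}\gtrsim A_{ij}$ within $U_k$. This proves (a).

For (c), write
$$\sum_jY_{ij}z_j=\sum_j\frac{Y_{ij}\phi_{ji}}{D_j}+\sum_{j<h;\ j,h\ne i}\phi_{jh}\Big(\frac{Y_{ij}}{D_j}-\frac{Y_{ih}}{D_h}\Big).$$
Condition on the pairs containing $i$. W.h.p. $\sum_j\ell_{ij}^3V_{ij}\lesssim d$, so the first sum is $O(1)$ and $\sum_jY_{ij}^2\lesssim d$. The second sum then has conditional mean zero, conditional variance $O(1)$, and coefficients $O(d^{-1/2})$. Multiply it by $\sqrt d$ and apply (A.2) with $q=1$. ∎

## Appendix B: Proofs of Theorems 2–3

### B.1 Proof of Theorem 2

Chebyshev's inequality gives $\rho_i(u^*)^{-1}=D_i(1+o_p(1))$. By (5.3) and the decay of $I'$,
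$$|\rho_i(\widehat u)^{-1}-\rho_i(u^*)^{-1}|\lesssim\epsilon\sum_jA_{ij}e^{-c\ell_{ij}}=o_p(d).$$
Since $\sum_j\mathbb E|\phi_{ij}|^3\lesssim d$, Lyapunov's theorem gives $\sqrt{D_i}\,z_i\Rightarrow\mathcal N(0,1)$. Finitely many such sums become independent after deleting finitely many negligible terms.

If $M^3=O(np)$, then $M=O(\sqrt d)$ and $M=o(\sqrt n)$. The remainder in (3.2) is then $o_p(d^{-1/2})$. In case 1, $\sqrt d\,\|b\|_\infty\lesssim M/\sqrt d\to0$.

In case 2, the endpoints of the score range are $\pm M/2+o(M)$, so $D_i/d\to J$ by Section 5.4. Then (3.3) gives $\sqrt{D_i}\,b_i\to\gamma t\sqrt{J\lambda}$.

In case 3, we have $M\gg\sqrt d\gg(\log n)^2$ and $d/n\le1/M\to0$. Theorem 1 gives $\widehat u_i-u_i^*=\gamma u_i^*/d+o_p(M/d)$. Hence $|Z_i|$ has order $M/\sqrt d\to\infty$ in probability. ∎

### B.2 Proof of Theorem 3(1)

Let $u^*$ be increasing and evenly spaced, and let $i=\lceil3n/4\rceil$, so that $u_i^*\sim M/4$. For a constant $\tau\in(0,1)$, define
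$$u'=u^*+\delta,\qquad\delta=D_i^{-1/2}\big(e_i-\mathbf 1/n+\tau u^*/u_i^*\big).$$
This perturbation moves one score and slightly dilates all of them. The vector $u'$ is centered and equidistributed, its range is $M+o(1)$, and $[\delta]\lesssim d^{-1/2}$.

For $|t|\le(1+|y|)/2$, the Kullback–Leibler divergence from $f(\cdot\,;y)$ to $f(\cdot\,;y+t)$ is $I(y)t^2/2+O(e^{-c|y|}|t|^3)$. Also, $|(Lu^*)_i|\lesssim d$ and $u^{*\top}Lu^*\lesssim nd$. Summing over pairs and using $n\lesssim M^2$ gives
$$2\,\mathrm{KL}(\mathbb P_{u^*}\|\mathbb P_{u'})=\delta^\top L\delta+O\Big(\frac{1+n/M^3}{\sqrt d}\Big)\le1+C\tau^2+o(1),$$
where $C$ does not depend on $\tau$.

Suppose that (3.4) holds under both sequences. The values of $D_i$ at $u^*$ and $u'$ have ratio tending to one. Hence $\sqrt{D_i}(\widetilde u_i-u_i^*)$ converges to $\mathcal N(0,1)$ under $u^*$ and to $\mathcal N(1+\tau,1)$ under $u'$. Relative entropy does not increase under data processing and is lower semicontinuous under weak convergence. Therefore $(1+\tau)^2\le1+C\tau^2$, which is false for small $\tau$. ∎

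### B.3 Proof of Theorem 3(2)

We estimate the nonlinear Taylor terms by products of independent estimates. This device comes from higher-order functional estimation (Robins et al., 2008; Koltchinskii and Li, 2023). Lemma 1 allows it to be iterated without losing powers of $M$.

**Construction.** Fix an integer $R>\max(1,1/\alpha)$ and a complete $R$-ary tree of height $R-1$. Assign each observed edge independently to a fold. A pilot fold and each non-root node of the tree receive probability $1/\log n$. The root receives the remaining probability $1-o(1)$. Let $v$ be the MLE from the pilot fold, or zero if it does not exist uniquely.

For a node $H$, let $A^H$ be its adjacency matrix, and let $L_H$ be the Laplacian with weights $A_{ij}^HI(\nabla_{ij}v)$. Define
$$(S_H)_i=\sum_jA_{ij}^H\,g(X_{ij};\nabla_{ij}v),\qquad h_q(y)=\frac1{q!}\sum_xg(x;y)f^{(q)}(x;y),$$
$$Q_{H,q}(w^1,\dots,w^q)_i=\sum_jA_{ij}^H\,h_q(\nabla_{ij}v)\prod_{l=1}^q\nabla_{ij}w^l .$$
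The summands in $S_H$ and $Q_{H,q}$ are antisymmetric in $i,j$. At a leaf, put $\delta^H=L_H^\dagger S_H$. At a node with children $H_1,\dots,H_R$, put
$$\delta^H=L_H^\dagger\Big\{S_H-\sum_{q=2}^RQ_{H,q}(\delta^{H_1},\dots,\delta^{H_q})\Big\}.$$
The estimator is $\widetilde u=v+\delta^{\mathrm{root}}$.

**Basic bounds.** Write $\lessapprox$ for an inequality up to a constant and a power of $\log n$, both of which may depend on $R$. Put $\delta=u^*-v$ and $a_{ij}^H=A_{ij}^He^{-c_0\ell_{ij}/4}$.

Each fold is marginally an Erdős–Rényi graph whose parameter $d_H$ lies between $d/\log n$ and $d$. By (5.3), $[\delta]\lessapprox d^{-1/2}$ w.h.p. By the proof of Lemma 2(a), both $a^H$ and the weights of $L_H$ are w.h.p. admissible with $d_H$ in place of $d$. We work on this event and condition on the graph, the folds and the pilot outcomes. Estimates from disjoint subtrees are then independent. By Lemma 1(a), the quadratic forms $L_{a^H}$, $L_H$ and $(d_H/d)L$ are comparable.

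If $w_i=\sum_jw_{ij}$ with antisymmetric $|w_{ij}|\lesssim a_{ij}^H$, then (W1) and Lemma 1(c) give $[L_H^\dagger w]\lessapprox1$. The exponential decay in Definition 1 absorbs any fixed power of $\ell_{ij}$, so
$$[L_H^\dagger Q_{H,q}(w^1,\dots,w^q)]\lessapprox\prod_l[w^l]. \tag{B.1}$$
Since $h_0=0$ and $h_1=I$, Taylor expansion of $f$ similarly gives
$$L_H^\dagger\mathbb ES_H=\delta+\sum_{q=2}^RL_H^\dagger Q_{H,q}(\delta,\dots,\delta)+r_H,\qquad[r_H]\lessapprox d^{-(R+1)/2}. \tag{B.2}$$

Let $\widetilde S_H=S_H-\mathbb ES_H$. Its summands are $O(\ell_{ij})$, and their first three absolute moments are $O(a_{ij}^H)$. The argument for (A.2) gives $|\widetilde S_H|_*\lessapprox\sqrt d$ w.h.p., while $|\widetilde S_H|_*\lesssim n^3$ always. Thus
$$\operatorname{Cov}(\widetilde S_H)\preceq CL_H,\qquad\mathbb E\big([L_H^\dagger\widetilde S_H]^2\big)\lessapprox1/d. \tag{B.3}$$

**Induction over the tree.** We claim that, at a node of height $t$ and for all $w\perp\mathbf 1$,
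$$\mathbb E\big([\delta^H]^2\big)\lessapprox\frac1d,\qquad[\mathbb E\delta^H-\delta]\lessapprox d^{-(t+2)/2},\qquad\operatorname{Var}(w^\top\delta^H)\lessapprox w^\top L^\dagger w. \tag{B.4}$$
At leaves, where $t=0$, this follows from (B.1)–(B.3). At other nodes, the first bound follows from the same inequalities and independence of the children.

For the second bound, independence and multilinearity give
$$\mathbb EQ_{H,q}(\delta^{H_1},\dots,\delta^{H_q})=Q_{H,q}(\mathbb E\delta^{H_1},\dots,\mathbb E\delta^{H_q}).$$
Compare this with the corresponding term in (B.2), changing one argument at a time. Each difference has one factor $\lessapprox d^{-(t+1)/2}$ and at least one further factor $\lessapprox d^{-1/2}$. The second bound follows from (B.1).

For the third bound, let $\psi=L_H^\dagger w$. Cauchy–Schwarz with the weights $a^H$ gives, for each $l$,
$$|\psi^\top Q_{H,q}(w^1,\dots,w^q)|^2\lessapprox(w^\top L^\dagger w)\,\{(w^l)^\top Lw^l\}\prod_{l'\ne l}[w^{l'}]^2 .$$
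Fix all arguments except the $l$th. The form is then $\xi^\top w^l$ for some $\xi\perp\mathbf 1$ with $\xi^\top L^\dagger\xi\lessapprox(w^\top L^\dagger w)\prod_{l'\ne l}[w^{l'}]^2$. The Efron–Stein inequality over the children and the induction hypothesis yield
$$\operatorname{Var}\{\psi^\top Q_{H,q}(\delta^{H_1},\dots,\delta^{H_q})\}\lessapprox d^{-1}\,w^\top L^\dagger w. \tag{B.5}$$
Together with (B.3), this completes the induction.

**Conclusion.** Let $H$ be the root, so that $d_H\sim d$. Lemma 1(a) and (b) give, for $w\perp\mathbf 1$,
$$w^\top L_H^\dagger w\asymp w^\top L^\dagger w\lesssim\frac{\nu W(w)^2}d\lesssim\frac1d\Big\{\|w\|_2^2+\frac{M^2}n\max_kF_k(w)^2\Big\}. \tag{B.6}$$
Take $w=e_i-\mathbf 1/n$, for which the right side is $O(1/d)$. By (B.4), the conditional bias of $\widetilde u_i$ is $\lessapprox Md^{-(R+1)/2}$. This is $o(d^{-1/2})$, including the logarithmic factors, because $R\alpha>1$. By (B.5),
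$$\widetilde u_i-u_i^*=w^\top L_H^\dagger\widetilde S_H+o_p(d^{-1/2}).$$

Put $w'=w-L_He_i/(L_H)_{ii}$. This is the difference of two probability vectors whose entries are $O(1/d)$. Hence $\|w'\|_2^2\lesssim1/d$ and $|F_k(w')|\le1$. By (B.3), (B.6) and $M=o(\sqrt n)$, the variance of $w'^\top L_H^\dagger\widetilde S_H$ is $o(1/d)$. Therefore
$$\widetilde u_i-u_i^*=(\widetilde S_H)_i/(L_H)_{ii}+o_p(d^{-1/2}).$$
Since $[\delta]\to0$, both $(L_H)_{ii}$ and the conditional variance of $(\widetilde S_H)_i$ equal $\sum_jA_{ij}^HI(y_{ij})+o(d)=D_i(1+o_p(1))$. The third absolute moments of the summands add up to $O(d)$. Lyapunov's theorem and $\rho_i(u^*)D_i\to1$ in probability now give (3.4). ∎
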